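\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{question}{Open Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{The Minimax Small-Loss Regret of Low Rank Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the loss vectors lie in an unknown $d$-dimensional subspace and the best expert has total loss $L^*$. We give an algorithm with regret
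\[
O\left(d+\frac{d\log d}{\log\big(2+(d\log d)/L^*\big)}+\sqrt{L^*\,d\log d}\right).
\]
The bound depends on neither the number of experts nor the number of rounds. The algorithm takes no parameters and has a randomized polynomial time implementation. A matching lower bound shows that all three terms are needed, and determines the minimax regret up to absolute constants for every rank $d\ge2$, number of experts, horizon and loss budget.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly spreads a unit of weight over $N$ experts, each of whom then incurs a loss in $[0,1]$. Her goal is to do nearly as well as the best of them. Over $T$ rounds the worst-case regret is of order $\sqrt{T\log N}$. If the best expert has total loss $L^*$, then the regret is only $O(\log N+\sqrt{L^*\log N})$, however long the game lasts \citep{LW94,FS97}. Such \emph{small-loss} bounds remove the horizon from the guarantee.

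\citet{HKLM16} showed that hidden structure can remove the other parameter, $N$. In their model the loss vectors lie in a $d$-dimensional subspace that the learner does not know, and their main theorem is a regret bound of $O(d\sqrt T)$. \citet{KL17} improved this to $O(\sqrt{dT\log T})$, which is the best published bound that we know of. The published lower bound is $\Omega(\sqrt{dT})$.

In this paper we remove both parameters at once and find the optimal bound that remains. With $D=d\ln(ed)$, it is
\[
d+\frac{D}{\ln(2+D/L^*)}+\sqrt{DL^*}~.
\]
Up to constants, the resulting guarantee is never worse than either of the earlier ones, and it stays bounded as $T\to\infty$ whenever $L^*$ does.

The middle term has no counterpart in the classical problem. By analogy with that problem one might expect a rate of $D+\sqrt{DL^*}$, or perhaps $d+\sqrt{DL^*}$. At $L^*=d$ the first guess is too large and the second is too small. The table compares the true rate with that of a learner who is told the subspace, for large $N$ and $T$.
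\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
loss of the best expert & known subspace & hidden subspace\\ \hline
$L^*\le d^{0.99}$ & $\Theta(d)$ & $\Theta(d)$\\
$L^*=d$ & $\Theta(d)$ & $\Theta(d\log d/\log\log d)$\\
$L^*\ge d\log d$ & $\Theta(\sqrt{L^*d})$ & $\Theta(\sqrt{L^*d\log d})$
\end{tabular}
\end{center}
The broad question raised by \citet{HKLM16} is how much an online learner loses when the structure of her problem is not handed to her. The answer is not monotone in $L^*$. The price is a constant factor when some expert is very good, rises to $\log d/\log\log d$, and then falls to $\sqrt{\log d}$. The last row includes the case in which $L^*$ is unconstrained, so the bound $O(\sqrt{dT})$ of their first open problem cannot hold without a logarithmic factor.

Our algorithm follows a regularized leader. The regularizer is a barrier for the cone of nonnegative vectors in the span observed so far, averaged over a range of smoothing scales. Averaging makes the barrier bounded, which eliminates $\log T$, while keeping the curvature that a small-loss bound requires. The regularizer can also be normalized so that it only increases as the span grows, so a new direction does not force a restart. For the lower bound we construct an adversary who extracts about $\log d/\log(1/\delta)$ mistakes from each dimension, while the best expert pays at most $\delta$ per mistake.

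\subsection{Related Work}

The closest works are \citet{HKLM16} and \citet{KL17}. The former recomputes an enclosing ellipsoid and restarts whenever the span grows. The latter uses an affine-invariant Newton-type method, whose analysis pays for a log-determinant of order $d\log T$. \citet{FRS17} obtain rank-dependent bounds, with logarithmic factors, in a supervised variant of the model. \citet{CM17} bound the regret through covering numbers of the realized losses, and \citet{BGS18} study other structured loss spaces. The branching experts of \citet{GCGM13} are an earlier example of structure that is costly because it is revealed gradually.

\paragraph{Small-loss bounds.}
For unstructured experts these go back to \citet{LW94} and \citet{FS97}; see \citet{CL06}, also for the doubling trick that we use. For known domains, \citet{Sakaue26} gives minimax small-loss bounds for convex Lipschitz losses that hold over all horizons, and \citet{Mayo26} treats linear losses on $\ell_p$ balls. Our bound for a known subspace (Theorem~\ref{thm:known}) is in the same spirit. We include it as a first step and as a point of comparison.

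\paragraph{Barriers as regularizers.}
Self-concordant barriers were brought into online learning by \citet{AHR08}. The integral behind our regularizer is a damped form of the Koszul--Vinberg characteristic function of a cone. Its logarithm is essentially the universal barrier of \citet{NN94}, as shown by \citet{Guler96}. We prove the properties we need directly.

\paragraph{Lower bounds from trees.}
Turning a deep tree into a regret lower bound is the method of \citet{Littlestone88} and \citet{BPS09}, and it is also the route taken by \citet{HKLM16}. Our contribution is the tree. It uses two known devices: flattening a vector with a randomly signed Hadamard matrix \citep{AC09}, and a counting lemma of Sauer--Shelah type for trees \citep[cf.][]{RST15}.

\section{Problem Setup and Main Results}

Let $\Delta_N$ be the set of probability vectors in $\reals^N$. In round $t=1,\dots,T$ the learner picks $x_t\in\Delta_N$, then sees $\ell_t\in[0,1]^N$ and pays $x_t\cdot\ell_t$. We write
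\[
L^*=\min_{i\in[N]}\sum_{t=1}^T\ell_t(i),\qquad
\regret_T=\sum_{t=1}^Tx_t\cdot\ell_t-L^*,
\]
and let $L\in\reals^{N\times T}$ be the matrix with columns $\ell_1,\dots,\ell_T$. The learner is told nothing about the column space of $L$. For $d\ge1$ and $\lambda\ge0$ define
\[
D=D(d)=d\ln(ed),\qquad
B(d,\lambda)=d+\frac{D}{\ln(2+D/\lambda)}+\sqrt{D\lambda}~,
\]
where the middle term is $0$ if $\lambda=0$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every $T$, every $d\ge1$ and every loss sequence with $\rank(L)\le d$, Algorithm~\ref{alg:main} has
\[
\regret_T=O\big(B(d,L^*)\big).
\]
The implied constant is absolute, and the algorithm is not given $d$, $T$ or $L^*$.
\end{theorem}

The algorithm is deterministic, so the bound also holds against adaptive adversaries. Appendix~\ref{sec:time} gives a randomized polynomial time implementation with the same bound in expectation.

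\citet{HKLM16} allow losses in $[-1,1]$. In that case we run the algorithm on $\frac12(\ell_t-\min_i\ell_t(i)\,\one)$, where $\one$ is the all-ones vector. This halves the regret and raises the rank by at most one. Theorem~\ref{thm:main} then holds with $L^*$ replaced by $\min_i\sum_t(\ell_t(i)-\min_j\ell_t(j))$, which is at most $2T$. As the regret is also at most $2T$, it is always $O(\sqrt{dT\ln(ed)})$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d,N\ge2$ and $T\ge1$ be integers and let $0\le\lambda\le T$. For every learner, possibly randomized and knowing these parameters, there is a loss sequence with $\rank(L)\le d$ and $L^*\le\lambda$ on which
\begin{equation}\label{eq:minimax}
\E[\regret_T]\ \ge\ c\,\min\Big\{T,\ \ \ln N+\sqrt{\lambda\ln N},\ \ B(d,\lambda)\Big\}.
\end{equation}
\end{theorem}

Up to constants, the three terms of the minimum are attained by any algorithm, by tuned exponential weights \citep{FS97}, and by Algorithm~\ref{alg:main}, respectively. Hence \eqref{eq:minimax} is the order of the minimax regret throughout this range of parameters. The condition $d\ge2$ is needed, because at rank one the first nonzero loss vector identifies the best expert.

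\section{Preliminaries}

\subsection{Notation}

For a subspace $E\subseteq\reals^N$ containing $\one$, put
\[
E^+=E\cap[0,\infty)^N,\qquad P_E=E\cap[0,1]^N.
\]
Both sets have nonempty interior in $E$, and $P_E$ is invariant under $v\mapsto\one-v$. We write $B_0(d,\lambda)=B(d,\lambda)-\sqrt{D\lambda}$. The three lemmas of this section are proved in Appendix~\ref{sec:technical}.

\begin{lemma}\label{lem:B}
For $d\ge1$ and $\lambda\ge0$:
\begin{enumerate}
\item[(a)] $B(d,\cdot)$ is continuous, strictly increasing and unbounded, and $B(d,1)\le4d$;
\item[(b)] $B(d,\lambda)/\sqrt d$ is nondecreasing in $d$, and $B(2d,\lambda)\le4B(d,\lambda)$;
\item[(c)] $B(d,\lambda)\le3B_0(d,\lambda)$ if $\lambda\le D$, and $B(d,\lambda)\le4\sqrt{D\lambda}$ if $\lambda\ge D$.
\end{enumerate}
\end{lemma}

\subsection{Follow the Regularized Leader}

Given $\eta>0$ and continuous functions $R_t:\Delta_N\to\reals$, Follow the Regularized Leader plays
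\begin{equation}\label{eq:ftrl}
x_t\in\arg\min_{x\in\Delta_N}\ \eta\sum_{\tau<t}\ell_\tau\cdot x+R_t(x).
\end{equation}
We need a bound that remains useful when $\eta$ is large. For $0<\alpha\le1$ let
\[
\psi_\alpha(a)=-\frac1\alpha\int_0^\alpha\ln(a+s)\,ds\qquad(a\ge0).
\]
Then $\psi_\alpha''(a)=1/(a(a+\alpha))$, so $\psi_\alpha$ resembles a multiple of $a\ln a$ below $\alpha$ and resembles $-\ln a$ above it. Call $R$ \emph{$\alpha$-curved along $\ell$} if $x\mapsto R(x)-\psi_\alpha(x\cdot\ell)$ is convex on $\Delta_N$.

\begin{lemma}\label{lem:ftrl}
Suppose that $0\le R_1\le\dots\le R_{T+1}\le K$ pointwise, and that $R_t$ is $\alpha$-curved along $\ell_t$ in all but at most $M$ rounds. Then the rule \eqref{eq:ftrl} satisfies
\begin{equation}\label{eq:master}
\sum_{t=1}^Tx_t\cdot\ell_t\le\frac{\eta L^*+K}{\ln(1+\beta)}+M,
\qquad\text{where }\beta=\frac{1-e^{-\eta\alpha}}{\alpha}.
\end{equation}
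In particular, if $\alpha=1$ then
\begin{equation}\label{eq:master1}
\regret_T\le2\eta L^*+(2+1/\eta)K+M.
\end{equation}
\end{lemma}

\subsection{Trees in Sets of Strings}

We say that $\Sigma\subseteq\{\pm1\}^n$ \emph{contains a tree of depth $k$} if the nodes $u$ of the complete binary tree of depth $k$ can be labeled by strings $\pi_u$ as follows. Each leaf is labeled by an element of $\Sigma$. For each internal node $u$ and each $\epsilon\in\{\pm1\}$, the label of the $\epsilon$-child of $u$ begins with $\pi_u$ followed by $\epsilon$.

\begin{lemma}\label{lem:sauer}
If $n\ge1$ and $|\Sigma|\ge2^{n/2}$, then $\Sigma$ contains a tree of depth $\lceil n/10\rceil$.
\end{lemma}

\section{Upper Bound}

Let $E\ni\one$ be a $k$-dimensional subspace, equipped with a Lebesgue measure $\vol$. For $x\in\Delta_N$, $s>0$ and $0<\alpha\le1$ define
\begin{align*}
\Gamma_E(x,s)&=\int_{E^+}\exp\big(-x\cdot v-s\|v\|_\infty\big)\,dv,\\
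F_E(x,s)&=\ln\Gamma_E(x,s)+k\ln(1+s),\\
R_{E,\alpha}(x)&=\frac1\alpha\int_0^\alpha F_E(x,s)\,ds.
\end{align*}
Algorithm~\ref{alg:base} regularizes with $R_{E,\alpha}$, where $E$ is spanned by $\one$ and the past losses. Rescaling the measure adds a constant to $R_{E,\alpha}$ and does not affect the algorithm, so the analysis may choose the scale freely. Algorithm~\ref{alg:main} tunes $\eta$ by doubling. It doubles the target regret $B(r,\lambda)$, since doubling the loss budget $\lambda$ would create too many phases in the range where $B$ grows slowly.

\begin{algorithm}[h!]
\caption{Averaged Barrier}\label{alg:base}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\eta>0$. Set $\alpha=\min\{1,1/\eta\}$ and $E=\spn(\one)$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t\in\arg\min_{x\in\Delta_N}\ \eta\sum_{\tau<t}\ell_\tau\cdot x+R_{E,\alpha}(x)$.
\STATE Observe $\ell_t$ and set $E\leftarrow E+\spn(\ell_t)$.
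\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{Small-Loss Low Rank Experts}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $r=1$ and $j=0$.
\LOOP
\STATE Let $\lambda_{r,j}\ge1$ solve $B(r,\lambda_{r,j})=2^jB(r,1)$.
\STATE Start a new phase with a fresh copy of Algorithm~\ref{alg:base}, using $\eta=\sqrt{D(r)/\lambda_{r,j}}$.
\STATE End the phase after the first round in which (i) the rank of all losses since the start of the game exceeds $r$, or (ii) every expert's loss in this phase exceeds $\lambda_{r,j}$.
\STATE If (i) holds, set $r\leftarrow2r$ and $j\leftarrow0$. Otherwise set $j\leftarrow j+1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The set $\{v\in E^+:\|v\|_\infty\le\rho\}$ equals $\rho P_E$, so $\int_{E^+}e^{-s\|v\|_\infty}dv=k!\,\vol(P_E)/s^k$. Also, $0\le x\cdot v\le\|v\|_\infty$ on $E^+$. Therefore
\begin{equation}\label{eq:sandwich}
0\ \le\ F_E(x,s)-\ln\big(k!\,\vol(P_E)\big)\ \le\ k\ln(1+1/s).
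\end{equation}
The right side is integrable at $s=0$. By dominated convergence, $R_{E,\alpha}$ is finite and continuous on $\Delta_N$.

\begin{lemma}\label{lem:curved}
$R_{E,\alpha}$ is $\alpha$-curved along every $\ell\in P_E$.
\end{lemma}

\begin{proof}
Fix $s>0$. Define $g$ on $E$ by $g(v)=e^{-s\|v\|_\infty}$ for $v\in E^+$ and $g(v)=0$ otherwise. Let $\theta>0$. If $v-\theta\ell\in E^+$, then $v\in E^+$ and $\|v\|_\infty\le\|v-\theta\ell\|_\infty+\theta$. Hence
\[
g_\theta(v):=g(v)-e^{-s\theta}g(v-\theta\ell)\ge0\qquad\text{for all }v\in E.
\]
By translation invariance of the measure,
\[
\frac{1-e^{-\theta(x\cdot\ell+s)}}{\theta}\,\Gamma_E(x,s)=\frac1\theta\int_Ee^{-x\cdot v}g_\theta(v)\,dv.
\]
The right side is log-convex in $x$ by H\"older's inequality. Letting $\theta\to0$ shows that $\ln\Gamma_E(x,s)+\ln(x\cdot\ell+s)$ is convex in $x$. Averaging over $s\in(0,\alpha)$ gives the claim.
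\end{proof}

These facts already settle the case of a learner who is given the subspace.

\begin{theorem}\label{thm:known}
Suppose that the losses lie in a known subspace $U$ of dimension $d$, and that $L^*\le\lambda$ for a known $\lambda>0$. Let $E=U+\spn(\one)$ and $k=\dim E$. The rule \eqref{eq:ftrl} with $R_t=R_{E,1}$ and $\eta=\sqrt{k/\lambda}$ has regret at most $4\sqrt{(d+1)\lambda}+3(d+1)$.
\end{theorem}

\begin{proof}
Scale the measure so that $k!\,\vol(P_E)=1$. Then \eqref{eq:sandwich} gives $0\le R_{E,1}\le k\int_0^1\ln(1+1/s)\,ds=2k\ln2\le1.4k$. Apply Lemma~\ref{lem:curved} and \eqref{eq:master1} with $M=0$.
\end{proof}

When the subspace is hidden, we must compare regularizers that live in different dimensions. The next lemma does this, and it is the source of the factor $\log d$.

\begin{lemma}\label{lem:monotone}
Let $\spn(\one)=E_1\subset E_2\subset\cdots$ be subspaces with $\dim E_k=k$. Their measures can be scaled so that, for all $k$ and all $0<\alpha\le1$,
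\[
0=R_{E_1,\alpha}\le R_{E_2,\alpha}\le\dots\le R_{E_k,\alpha}\le k\ln\frac{2e(k+1)}{\alpha}.
\]
\end{lemma}

\begin{proof}
Write $P_k=P_{E_k}$. Scale the first measure so that $\vol_1(P_1)=1$. Then $\Gamma_{E_1}(x,s)=1/(1+s)$, and so $F_{E_1}=0$.

Given $\vol_k$, take a linear functional $\phi$ on $E_{k+1}$ with kernel $E_k$, and let $w$ maximize $\phi$ over $P_{k+1}$. The set $P_{k+1}$ has nonempty interior and $\phi(\one-v)=-\phi(v)$, so $\phi(w)>0$. Rescale $\phi$ so that $\phi(w)=1$; then $|\phi|\le1$ on $P_{k+1}$. Let $\vol_{k+1}$ be the image of the product measure on $E_k\times\reals$ under $(v,\rho)\mapsto v+\rho w$.

If $v\in E_k^+$ and $\rho\ge0$, then $v+\rho w\in E_{k+1}^+$. Since $x\cdot w\le1$ and $\|w\|_\infty\le1$, restricting the integral to these points gives
\[
\Gamma_{E_{k+1}}(x,s)\ge\Gamma_{E_k}(x,s)\int_0^\infty e^{-(1+s)\rho}\,d\rho=\frac{\Gamma_{E_k}(x,s)}{1+s}.
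\]
Thus $F_{E_{k+1}}\ge F_{E_k}$, which proves the monotonicity.

For the upper bound, consider the slices $S_\rho=\{v\in E_k:v+\rho w\in P_{k+1}\}$. They are empty for $|\rho|>1$. Moreover, $S_{-\rho}=\one-S_\rho$ and $\frac12(S_\rho+S_{-\rho})\subseteq S_0=P_k$. The Brunn--Minkowski inequality gives $\vol_k(S_\rho)\le\vol_k(P_k)$, and therefore $\vol_{k+1}(P_{k+1})\le2\vol_k(P_k)$. By induction and the AM--GM inequality,
\[
k!\,\vol_k(P_k)\le2^kk!\le(k+1)^k.
\]
Now \eqref{eq:sandwich} gives $F_{E_k}(x,s)\le k\ln(2(k+1)/s)$ for $s\le1$. Average this over $s\in(0,\alpha)$.
\end{proof}

\begin{theorem}\label{thm:tuned}
Let $d\ge1$ and $\lambda>0$. If $\rank(L)\le d$ and $L^*\le\lambda$, then Algorithm~\ref{alg:base} with $\eta=\sqrt{D/\lambda}$ has regret at most $28B(d,\lambda)$.
\end{theorem}

\begin{proof}
The subspaces used by the algorithm form a chain as in Lemma~\ref{lem:monotone}, of dimension at most $d+1$. In all but at most $d$ rounds, $\ell_t$ belongs to the current subspace and Lemma~\ref{lem:curved} applies. Since $d+1\le2d$ and $2e(d+2)\le(ed)^3$, Lemma~\ref{lem:ftrl} holds with
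\[
M=d,\qquad K=6D+2d\ln(1/\alpha).
\]

If $\eta\le1$, then $\alpha=1$, and \eqref{eq:master1} gives
\[
\regret_T\le2\eta\lambda+18D/\eta+d=20\sqrt{D\lambda}+d.
\]

If $\eta>1$, then $\alpha=1/\eta$ and $\beta=(1-1/e)\eta\ge\eta/2$. Hence
\[
\ln(1+\beta)\ge\tfrac12\ln(1+\eta)\ge\tfrac14\ln(2+\eta^2)=\tfrac14\ln(2+D/\lambda).
\]
As $\eta\lambda=D/\eta\le D$, inequality \eqref{eq:master} gives
\[
\regret_T\le\sum_{t=1}^Tx_t\cdot\ell_t\le\frac{7D+2d\ln\eta}{\ln(1+\beta)}+d\le\frac{28D}{\ln(2+D/\lambda)}+5d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The total regret is at most the sum of the regrets of the phases, each measured against its own best expert. Consider phase $(r,j)$. Without its last round, it has rank at most $r$ and an expert with loss at most $\lambda_{r,j}$. The last round adds at most $1$ to the regret. By Theorem~\ref{thm:tuned}, the phase has regret at most $29\cdot2^jB(r,1)$.

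Fix $r$, and let $J$ be the last index $j$ used with it. These phases contribute at most $58B(r,\lambda_{r,J})$ in total. If $J=0$, then $B(r,\lambda_{r,J})\le4r\le4B(r,L^*)$ by Lemma~\ref{lem:B}(a). If $J\ge1$, then phase $(r,J-1)$ ended by rule (ii). Losses are nonnegative, so $L^*>\lambda_{r,J-1}$, and $B(r,\lambda_{r,J})=2B(r,\lambda_{r,J-1})\le2B(r,L^*)$. In both cases the contribution is at most $232B(r,L^*)$.

The values of $r$ are distinct powers of two, none larger than $2d$. By Lemma~\ref{lem:B}(b),
\[
\sum_rB(r,L^*)\le B(2d,L^*)\sum_r\sqrt{\frac r{2d}}\le16B(d,L^*).\qedhere
\]
\end{proof}

\section{Lower Bound}

The adversary will walk down a tree whose leaves are the experts. At each node it must be able to charge the learner a constant while charging the experts below the chosen child almost nothing. Fix $C=2^{16}$ and $\mu=1/C$.

\begin{definition*}
Let $0\le\delta\le1/4$. A \emph{$\delta$-splitting tree} is a complete binary tree in which each internal node $u$ carries two vectors $c_u^+,c_u^-$, indexed by all the leaves and with entries in $[0,1]$, such that:
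\begin{enumerate}
\item[(a)] $c_u^+(i)+c_u^-(i)\ge\mu$ for every leaf $i$;
\item[(b)] $c_u^\epsilon(i)\le\delta\mu$ for each sign $\epsilon$ and every leaf $i$ in the subtree of the $\epsilon$-child of $u$.
\end{enumerate}
The tree has \emph{rank at most $d$} if, along every root-to-leaf path, the vectors $c_u^\pm$ together with $\one$ span a space of dimension at most $d$.
\end{definition*}

A splitting tree can be cut to any smaller depth by keeping one leaf under each node of that depth. The simplest example is the \emph{cube tree}. Its leaves are $\sigma\in\{\pm1\}^{d-1}$, and the $j$th node on every path carries $c^\pm(\sigma)=(1\mp\sigma_j)/2$. It has depth $d-1$ and rank $d$, and it is $\delta$-splitting for every $\delta$. When $\delta>0$, much deeper trees exist.

\begin{lemma}\label{lem:tree}
Let $c_0=1/6240$. For every integer $d\ge2$ and every $0\le\delta\le1/4$, there is a $\delta$-splitting tree of rank at most $d$ and depth at least
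\[
c_0\max\left\{d,\ \frac{D}{\ln(1/\delta)}\right\},
\]
where the second term is $0$ if $\delta=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use trees of depth $k\le\log_2N$ and take the leaves as experts. Duplicating experts and appending zero loss vectors brings the sizes to $N$ and $T$, and changes neither the rank nor $L^*$. In each case below we define a random sequence, independent of the learner, that always meets the constraints. A bound on the expected regret then holds for some fixed sequence. Let $\nu=\min\{\ln N,D\}$.

\paragraph{Case 1: $\lambda<\max\{1,\nu\}$.}
Here $\lambda\le D$ and $\lambda\le2\ln N$. By Lemma~\ref{lem:B}(c), the minimum in \eqref{eq:minimax} is at most $3\min\{T,\ln N,B_0(d,\lambda)\}$.

Take $\delta=\lambda/(4D)$. If $\lambda>0$ then $\ln(1/\delta)\le2\ln(2+D/\lambda)$. So, also when $\lambda=0$, the tree of Lemma~\ref{lem:tree} has depth at least $c_0B_0(d,\lambda)/4$. Cut it to depth
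\[
k=\min\big\{T,\ \lfloor\log_2N\rfloor,\ \lceil c_0B_0(d,\lambda)/4\rceil\big\}.
\]
Since $B_0\le3D$, we have $k\le2D$. Starting at the root, at each node $u$ draw a uniform sign $\epsilon$, present $c_u^\epsilon$, and move to the $\epsilon$-child. By (a), the learner's expected loss is at least $k\mu/2$. By (b), the final leaf has loss at most $k\delta\mu\le\min\{\lambda,k\mu/4\}$. The expected regret is at least $k\mu/4$, as required.

\paragraph{Case 2: $\lambda\ge\max\{1,\nu\}$.}
Now the minimum in \eqref{eq:minimax} is at most $4\sqrt{\lambda\nu}$; if $\nu=D$ this is Lemma~\ref{lem:B}(c). Take $\delta=1/4$, $T'=\lfloor\lambda\rfloor\le T$, and a tree of depth
\[
k=\min\big\{T',\ \lfloor\log_2N\rfloor,\ \lceil c_0D/2\rceil\big\}=\Omega(\nu).
\]
Spend $q=\lfloor T'/k\rfloor$ rounds at each node $u$, presenting
\[
\ell_t=\tfrac12\big(\one+\xi_t(c_u^+-c_u^-)\big)
\]
with independent uniform signs $\xi_t$. Let $S$ be the sum of these $q$ signs, and move to the child $\epsilon=\mathrm{sign}(S)$, with $\epsilon=+1$ if $S=0$. The rank is at most $d$, and $L^*\le kq\le\lambda$.

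The learner's expected loss in a block is $q/2$. By (a) and (b), the final leaf $i$ satisfies $c_u^\epsilon(i)-c_u^{-\epsilon}(i)\le-\mu/2$, so its loss in the block is at most $q/2-\mu|S|/4$. Khintchine's inequality gives $\E|S|\ge\sqrt{q/2}$. Since $q\ge T'/(2k)$, the expected regret is at least $\mu\sqrt{kT'}/8=\Omega(\sqrt{\lambda\nu})$.
\end{proof}

All vectors of the cube tree lie in one fixed subspace. Running these two adversaries on it shows that Theorem~\ref{thm:known} is tight up to constants when $d\ge2$, $N\ge2^{d-1}$ and $T\ge\max\{d,\lambda\}$.

\subsection{Constructing the Splitting Tree}

We first describe the idea. Each expert holds $m=\Theta(d)$ real numbers, which encode many more than $m$ bits. To read one bit from a number, we arrange that the number is within $2\delta$ of $\pm1$. We then subtract the bit and magnify the remainder by $1/\delta$. This is a linear operation, so it costs almost no rank. However, it also magnifies the values of experts who have already left the adversary's path, and their losses must stay bounded. Between two readings we therefore mix the numbers by damped Hadamard matrices. An expert leaves the path at a single place, so only one input of each mixing step can be large, and the damping shrinks it. Mixing $\delta^{-O(1)}$ numbers repairs one magnification, which leaves room for about $\log d/\log(1/\delta)$ readings of each number.

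\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The cube tree handles $\delta=0$, so assume $\delta>0$.

\paragraph{Step 1: parameters.}
Let $a_1=\lceil17+\log_2(1/\delta)\rceil$ and $a_{j+1}=\lceil3a_j/4\rceil$. Let $J\ge1$ be the first index with $a_{J+1}\le16$. For $j\le J$ we have $a_j\ge17$, and so $a_{j+1}\le0.8a_j$. Also $a_1\le10\log_2(1/\delta)$. Hence
\[
Q:=2^{a_1+\dots+a_J}\le2^{5a_1}\le\delta^{-50},\qquad\sum_{j=1}^J2^{-a_j}\le\tfrac12.
\]
Let $p\ge0$ be the least integer with $3Q^{p+1}>d$. Then $\ln(ed)\le52(p+1)\ln(1/\delta)$. It therefore suffices to find a tree of depth at least $(p+1)d/120$. If $p=0$, the cube tree does this. Assume $p\ge1$, so that $3Q^p\le d$, and put
\[
m=Q^p\lfloor d/(3Q^p)\rfloor\in[d/6,\,d/3],\qquad n=pm.
\]
We will construct a tree of rank at most $3m$ and depth at least $n/10\ge pd/60$.

Let $b_1,b_2,\dots$ be the periodic sequence that repeats $2^{a_1},\dots,2^{a_J}$. We use \emph{levels} $h=0,1,\dots,pJ$, and call $J,2J,\dots,pJ$ the \emph{reading levels}. For $1\le h\le pJ$, the choice of the $a_j$ gives
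\begin{equation}\label{eq:levels}
\begin{aligned}
&b_h^{3/4}\le C\ \text{ and }\ (C+1)/\delta\le b_{h+1}&&\text{if $h$ is a reading level},\\
&b_h^{3/4}\le b_{h+1}&&\text{otherwise}.
\end{aligned}
\end{equation}

\paragraph{Step 2: cells and mixing matrices.}
The \emph{cells} of level $h$ are the consecutive intervals of length $b_1\cdots b_h$ that partition $[m]$. Cells of level $0$ are singletons. A cell of level $h\ge1$ is the union of $b_h$ cells of level $h-1$, its \emph{children}. There are fewer than $2m$ cells in all. Split each cell of level $h\ge1$ into \emph{groups} of size $b_h$, each containing exactly one element of each child.

Let $A_h$ be the $m\times m$ matrix that acts separately on each group of level $h$ as
\[
\gamma_h\,\mathrm{diag}(\omega)\,H_{b_h},\qquad\gamma_h=\tfrac12b_h^{-1/4}.
\]
Here $H_b$ is the symmetric Sylvester--Hadamard matrix, which has entries $\pm1$ and satisfies $H_b^2=bI$. Each group of each level has its own sign vector $\omega$, to be chosen in Step 3. On a group, $A_h^{-1}$ acts as $(\gamma_hb_h)^{-1}H_{b_h}\mathrm{diag}(\omega)$.

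\paragraph{Step 3: the experts.}
Consider strings $\sigma\in\{\pm1\}^n$ with one bit $\sigma^h_q$ for each reading level $h$ and each $q\in[m]$. Define $y^h(\sigma),z^h(\sigma)\in\reals^m$ from the top level down. Start with $z^{pJ}=0$, and for $h=pJ,\dots,1$ let
\[
y^h=\begin{cases}(1-\delta)\sigma^h+\delta z^h&\text{if $h$ is a reading level},\\ z^h&\text{otherwise},\end{cases}
\qquad\qquad z^{h-1}=A_h^{-1}y^h.
\]
Call $\sigma$ \emph{good} if $\|z^h(\sigma)\|_\infty\le1$ for all $h$. Note that $\|z^h\|_\infty\le1$ implies $\|y^h\|_\infty\le1$.

Fix $\sigma$ and draw all the signs $\omega$ independently and uniformly. The vectors $z^h$ and $y^h$ depend only on the signs of levels above $h$. Condition on those signs, and suppose that $\|z^h\|_\infty\le1$. By Hoeffding's inequality, each entry of $z^{h-1}$ exceeds $1$ in absolute value with probability at most $2e^{-\gamma_h^2b_h/2}=2e^{-\sqrt{b_h}/8}$. Since $b_h\ge2^{17}$, we have $2b_he^{-\sqrt{b_h}/8}\le1/2$. So each group has all its entries in $[-1,1]$ with probability at least $1/2$, independently of the other groups of its level. Multiplying over groups and levels,
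\[
\Pr[\sigma\text{ is good}]\ \ge\ 2^{-\sum_{h=1}^{pJ}m/b_h}\ \ge\ 2^{-n/2}.
\]
We can therefore fix the signs so that the set $\Sigma$ of good strings has size at least $2^{n/2}$.

Order the cells by their right endpoints, breaking ties in favor of the lower level. In this order a cell $I$ and its descendants form a contiguous \emph{stretch} that ends with $I$, and the stretches of the children of $I$ are disjoint. The bit $\sigma_q^h$ \emph{belongs} to the cell of level $h$ containing $q$. Cells outside the reading levels have no bits. Order the bits by their cells, and within a cell by $q$. With this order, Lemma~\ref{lem:sauer} gives a tree of depth $\lceil n/10\rceil$ contained in $\Sigma$. It remains to assign vectors to its nodes.

\paragraph{Step 4: a low-dimensional space for each path.}
Fix a reference string $\tau\in\Sigma$. We define real functions of $\sigma\in\Sigma$ that depend on $\tau$. For a cell $I$, let $\chi_I(\sigma)=1$ if $\sigma$ and $\tau$ agree on all bits of the cells strictly preceding $I$, and let $\chi_I(\sigma)=0$ otherwise. Working from the bottom level up, put
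\begin{gather*}
Z^0_q(\sigma)=\chi_{\{q\}}(\sigma)\,z^0_q(\sigma),\qquad\qquad Y^h=A_hZ^{h-1},\\
Z^h_q=\begin{cases}\big(Y^h_q-(1-\delta)\tau^h_q\,\chi_I\big)/\delta&\text{if $h$ is a reading level},\\ Y^h_q&\text{otherwise},\end{cases}
\end{gather*}
where $I$ is the cell of level $h$ containing $q$. For such $I$ and $q$ we claim the following, with the statements about $Y^h$ meant for $h\ge1$.
\begin{enumerate}
\item[(P1)] All the functions $\chi_I$ and $Y_q^h$, and the constant function $1$, lie in one space of dimension at most $3m$.
\item[(P2)] The functions $\chi_I$ and $Y^h_q$ depend on $\tau$ only through the bits of the cells strictly preceding $I$.
\item[(P3)] If $\chi_I(\sigma)=1$, then $Y_q^h(\sigma)=y_q^h(\sigma)$. If in addition $\sigma$ and $\tau$ agree on the bits of $I$, then $Z_q^h(\sigma)=z_q^h(\sigma)$.
\item[(P4)] If $\sigma$ and $\tau$ disagree in a cell that precedes the whole stretch of $I$, then $Z_q^h(\sigma)=0$.
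\item[(P5)] For every $\sigma\in\Sigma$, we have $|Y_q^h(\sigma)|\le b_h^{3/4}$ and $|Z_q^h(\sigma)|\le b_{h+1}$.
\end{enumerate}

For (P1), every $Y^h_q$ is a linear combination of the $m$ functions $Z^0_{q'}$ and the fewer than $2m$ functions $\chi_{I'}$. The first cell has $\chi_{\{1\}}\equiv1$.

The recursion for $Z^h_q$ involves only cells in the stretch of $I$, and the recursion for $Y_q^h$ involves only the strict descendants of $I$. This gives (P2). It also gives (P4), since in that case $\chi_{I'}(\sigma)=0$ for every cell $I'$ of the stretch.

Property (P3) holds at level $0$ by definition. Let $h\ge1$ and $\chi_I(\sigma)=1$. Then every child $I'$ of $I$ has $\chi_{I'}(\sigma)=1$, and $\sigma$ and $\tau$ agree on its bits. By induction $Z^{h-1}(\sigma)$ and $z^{h-1}(\sigma)$ coincide on $I$, so $Y_q^h(\sigma)=(A_hz^{h-1}(\sigma))_q=y^h_q(\sigma)$. The statement about $Z_q^h$ now follows by comparing its definition with that of $y^h$.

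We prove (P5) by induction as well. At level $0$ we have $|Z^0_q|\le1$, because $\sigma$ is good. Let $h\ge1$, and consider the first cell in which $\sigma$ and $\tau$ disagree, if there is one. It lies in the stretch of at most one child of $I$. On that child, $|Z^{h-1}(\sigma)|\le b_h$ by induction. On every other child, $Z^{h-1}(\sigma)$ equals $z^{h-1}(\sigma)$ by (P3) or vanishes by (P4), so it is bounded by $1$. The group of $q$ contains one element of each child. Hence
\[
|Y^h_q(\sigma)|\le\gamma_h\big(b_h+(b_h-1)\big)\le b_h^{3/4}.
\]
The bound on $Z_q^h$ follows from \eqref{eq:levels}.

\paragraph{Step 5: the vectors.}
Let $u$ be an internal node of the tree from Step 3. Let $(h,q)$ be the position of the bit that follows the prefix $\pi_u$, and let $I$ be the cell to which this bit belongs. Choose any $\tau\in\Sigma$ that extends $\pi_u$, and for each leaf $\sigma$ set
\[
c_u^\pm(\sigma)=\frac{\chi_I(\sigma)+C\big(1-\chi_I(\sigma)\big)\mp Y^h_q(\sigma)}{2C}.
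\]
By (P2), these vectors do not depend on the choice of $\tau$. Along a root-to-leaf path we may thus take $\tau$ to be the final leaf at every node, and (P1) shows that the rank is at most $3m\le d$.

If $\chi_I(\sigma)=1$, then $|Y_q^h(\sigma)|\le1$ by (P3). If $\chi_I(\sigma)=0$, then $|Y_q^h(\sigma)|\le C$ by (P5) and \eqref{eq:levels}. In both cases $c_u^\pm(\sigma)\in[0,1]$. The sum $c_u^+(\sigma)+c_u^-(\sigma)$ is either $1/C$ or $1$, which gives (a). Finally, a leaf $\sigma$ in the subtree of the $\epsilon$-child of $u$ has $\chi_I(\sigma)=1$ and $\sigma^h_q=\epsilon$. By (P3),
\[
c_u^\epsilon(\sigma)=\frac{1-\epsilon y_q^h(\sigma)}{2C}=\frac{\delta\big(1-\epsilon z_q^h(\sigma)\big)}{2C}\le\delta\mu,
\]
which is (b).
\end{proof}

\section{Discussion and Open Problems}

We have determined the minimax regret for low rank experts at every level of the best expert's loss. With many experts, a hidden rank $d$ game is as hard as an unstructured game in which $\ln N$ is replaced by $B_0(d,L^*)$. This quantity grows from $d$ to order $d\log d$ as $L^*$ increases.

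Our implementation relies on sampling from convex bodies, and the degree of its running time is high.

\begin{question}
Can a deterministic algorithm attain regret $O(B(d,L^*))$ with $N\cdot\mathrm{poly}(d,\log N)$ arithmetic operations per round?
\end{question}

The lower bound reveals the dimensions of the subspace in a carefully arranged order, which independent samples need not follow.

\begin{question}
Suppose that the losses are drawn i.i.d.\ from an unknown $d$-dimensional subspace, and that some expert has expected total loss at most $\lambda$. Is expected regret $O(d+\sqrt{d\lambda})$ attainable, uniformly in $N$ and $T$?
\end{question}

\appendix

\section{Technical Proofs}\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:B}}

(a) The first three properties are immediate. Since $ed\le(2+d)^2$ and $D\ge d$, we have $D/\ln(2+D)\le2d$. Since $\ln(ed)\le d$, we have $\sqrt D\le d$.

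(b) The case $\lambda=0$ is trivial. For $\lambda>0$ and $u=D/\lambda$,
\[
\frac{B(d,\lambda)}{\sqrt d}=\sqrt d+\sqrt{\lambda\ln(ed)}\left(\frac{\sqrt u}{\ln(2+u)}+1\right).
\]
The function $\sqrt u/\ln(2+u)$ is increasing, because $(2+u)\ln(2+u)-2u\ge4-e>0$. This proves the first claim. The second follows from $D(d)\le D(2d)\le4D(d)$.

(c) Again assume $\lambda>0$. If $u\ge1$, then $\ln(2+u)\le2\ln(1+\sqrt u)\le2\sqrt u$, so $\sqrt{D\lambda}=D/\sqrt u\le2B_0$. If $u\le1$, then $B_0\le d+D/\ln2\le3D\le3\sqrt{D\lambda}$.\qed

\subsection{Proof of Lemma~\ref{lem:ftrl}}

Write $\psi=\psi_\alpha$. Direct integration gives, for $a>0$,
\[
\psi'(a)=\frac1\alpha\ln\frac a{a+\alpha},\qquad a\psi'(a)-\psi(a)=\ln(a+\alpha)-1.
\]
Let $G_t$ be the objective in \eqref{eq:ftrl} and let $\Phi_t$ be its minimum. Then $\Phi_1\ge0$, $\Phi_{T+1}\le\eta L^*+K$, and
\[
\Phi_{t+1}\ge\min_{y\in\Delta_N}\big\{G_t(y)+\eta\,y\cdot\ell_t\big\}\ge\Phi_t.
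\]

Consider a round in which $R_t$ is $\alpha$-curved along $\ell_t$, and put $a=x_t\cdot\ell_t$. We claim that $\Phi_{t+1}-\Phi_t\ge\ln(1+\beta a)$. This is clear if $a=0$, so let $a>0$. Fix $y\in\Delta_N$ and put $b=y\cdot\ell_t$. The function $G_t(x)-\psi(x\cdot\ell_t)$ is convex, and $G_t(x_t+\theta(y-x_t))\ge G_t(x_t)$. So for $0<\theta\le1$,
\[
\psi(a)-\psi\big(a+\theta(b-a)\big)\le\theta\big(G_t(y)-G_t(x_t)-\psi(b)+\psi(a)\big).
\]
Dividing by $\theta$ and letting $\theta\to0$ gives
\begin{equation}\label{eq:bregman}
G_t(y)-G_t(x_t)\ge\psi(b)-\psi(a)-\psi'(a)(b-a).
\end{equation}
Add $\eta b$ to both sides. The right side is then a convex function of $b\ge0$. It is minimized at the point $b_0>0$ with $\psi'(b_0)=\psi'(a)-\eta$, that is, with $\frac{b_0}{b_0+\alpha}=e^{-\eta\alpha}\frac a{a+\alpha}$. Its value there is
\[
\big(a\psi'(a)-\psi(a)\big)-\big(b_0\psi'(b_0)-\psi(b_0)\big)=\ln\frac{a+\alpha}{b_0+\alpha}=\ln(1+\beta a),
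\]
which proves the claim.

By concavity, $\ln(1+\beta a)\ge a\ln(1+\beta)$ for $a\in[0,1]$. Summing over these rounds, and charging $1$ for each remaining round, gives \eqref{eq:master}. If $\alpha=1$, then $\beta\ge\eta/(1+\eta)$, so $\ln(1+\beta)\ge\beta/(1+\beta)\ge\eta/(1+2\eta)$. This gives \eqref{eq:master1}.\qed

\subsection{Proof of Lemma~\ref{lem:sauer}}

Let $S(n,k)=\sum_{0\le i<k}\binom ni$. We show by induction on $n$ that if $|\Sigma|>S(n,k)$, then $\Sigma$ contains a tree of depth $k$. For $k=0$, any element of $\Sigma$ will do. For $k\ge1$ we have $|\Sigma|\ge2$, so $n\ge1$. Split $\Sigma$ by its first bit, and delete that bit, to obtain $\Sigma_+,\Sigma_-\subseteq\{\pm1\}^{n-1}$. If one of these sets has more than $S(n-1,k)$ elements, apply the induction hypothesis to it. Otherwise, the identity $S(n,k)=S(n-1,k)+S(n-1,k-1)$ shows that both have more than $S(n-1,k-1)$ elements. Each then contains a tree of depth $k-1$. Restore the first bits and join the two trees at a root labeled by the empty string.

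For $k=\lceil n/10\rceil$, the entropy bound on binomial sums gives $S(n,k)\le2^{0.47n}<2^{n/2}$.\qed

\section{A Polynomial Time Implementation}\label{sec:time}

We count exact operations on real numbers, as is natural when the algorithm must track the rank. We use the following result of \citet{DFK91} and \citet{KLS97}. Suppose that a convex body in $\reals^k$ is given by a membership oracle, together with concentric inner and outer balls whose radii have ratio $\kappa$. Then in time $\mathrm{poly}(k,\kappa,1/\zeta)$ one can draw a point of the body whose law is within total variation distance $\zeta$ of uniform.

\begin{theorem}
Algorithm~\ref{alg:main} has a randomized implementation that takes $\mathrm{poly}(N,t)$ time in round $t$ and has expected regret $O(B(d,L^*))$ on every loss sequence of rank at most $d$.
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg:main} it suffices to find $\lambda_{r,j}\ge1$ with $B(r,\lambda_{r,j})$ within a factor $1.1$ of its target, which bisection does; this changes only the constants in the proof of Theorem~\ref{thm:main}. The subspaces and phases depend only on the losses, so an error in computing $x_t$ does not affect later rounds.

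Let $G$ be the objective in round $t$ of the game, let $S$ be the sum of the earlier losses in the current phase, and let $k=\dim E$. Since $\lambda_{r,j}\ge1$ and $r\le2N$, both $\eta$ and $1/\alpha$ are at most $2N$. Put $\varepsilon=t^{-4}$.

Scale the measure so that $k!\,\vol(P_E)=1$. Let $\tilde G$ be the convex function obtained from $G$ by restricting the integral over $s$ to $[\rho\alpha,\alpha]$. By \eqref{eq:sandwich},
\[
0\le G-\tilde G\le k\rho\ln\frac{2e}{\rho\alpha}\le\varepsilon
\]
for some $\rho$ with $1/\rho=\mathrm{poly}(N,t)$.

Let $K_{x,s}=\{v\in E^+:x\cdot v+s\|v\|_\infty\le1\}$. Integrating over the dilates of this body gives
\[
\Gamma_E(x,s)=k!\,\vol(K_{x,s}),\qquad\nabla_x\Gamma_E(x,s)=-(k+1)!\int_{K_{x,s}}v\,dv.
\]
An unbiased estimate of $\nabla\tilde G(x)$ is therefore obtained as follows. Draw $s$ uniformly from $(0,\alpha)$. If $s<\rho\alpha$, return $\eta S$. Otherwise return $\eta S-(k+1)V$, with $V$ uniform in $K_{x,s}$.

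We have $\frac12P_E\subseteq K_{x,s}\subseteq\frac1sP_E$. So the estimate has Euclidean norm at most some $W=\mathrm{poly}(N,t)$, and within $E$ the body lies between the balls of radii $1/4$ and $\sqrt N/s$ around $\frac14\one$. Sample $V$ to within total variation distance $\varepsilon/(4W)$. This biases the estimate by at most $\varepsilon/2$ in norm. The simplex has diameter $\sqrt2$, so $O(W^2/\varepsilon^2)$ steps of projected stochastic gradient descent give an average iterate $\tilde x_t$ with $\E\tilde G(\tilde x_t)-\min\tilde G\le2\varepsilon$. Hence $\E G(\tilde x_t)-G(x_t)\le3\varepsilon$.

Since $\psi_\alpha''\ge1/2$ on $(0,1]$, Lemma~\ref{lem:curved} shows that $G(x)-\frac14(x\cdot\ell)^2$ is convex for every $\ell\in P_E$. The argument for \eqref{eq:bregman}, with $a^2/4$ in place of $\psi(a)$, gives
\[
\big((\tilde x_t-x_t)\cdot\ell\big)^2\le4\big(G(\tilde x_t)-G(x_t)\big)\qquad\text{for all }\ell\in P_E.
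\]
If $\ell_t\in E$, then playing $\tilde x_t$ adds at most $2\sqrt3/t^2$ to the expected loss, and these terms sum to $O(1)$. Rounds with $\ell_t\notin E$ were already charged the largest possible loss in Lemma~\ref{lem:ftrl}.
\end{proof}

\end{document}
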